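# PACE: a Paced And Causally Efficient estimator for dynamic networks of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network observe a common vector of parameters through linear-gaussian sensors and talk over links that come and go at random. Simões and Xavier proved that their estimator, FADE, is asymptotically efficient in this setting. Their theorem fixes the number $N$ of agents, and it does not hold uniformly in $N$: on a planar grid, the mean-square error (MSE) of FADE can exceed the best attainable MSE by a factor of order $\sqrt N$.

We propose an estimator, PACE, with four properties. First, it broadcasts $O(\log t)$ bits at step $t$ and does not know $N$, the topology, the link statistics, or the sensors of other agents. Second, on every network covered by the FADE theorems, it is strongly consistent, asymptotically unbiased and asymptotically efficient. Third, it is efficient *uniformly in $N$*: on graphs of bounded doubling dimension and on graphs of subquadratic growth, every agent does as well at time $t$ as the best protocol with unlimited messages does at time $t-t^{1-\gamma}$, with $\gamma>0$ and all constants independent of $N$. Fourth, its geometric hypothesis has the best possible exponent: for every growth exponent above two, there are networks on which no short-message protocol has this property.

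**Index Terms:** distributed estimation, linear-gaussian models, dynamic networks, uniform efficiency, first-passage times.

## I. Introduction

Distributed processing is meant for large networks. The usual guarantee for a distributed estimator, however, fixes the network and lets time grow, so it may take effect only long after the estimates were needed.

**Efficiency on a fixed network.** Simões and Xavier [1] consider $N$ agents linked by an i.i.d. sequence of graphs that is connected on average. Their main theorem states that the MSE of FADE at each agent, divided by the MSE of the centralized maximum-likelihood (ML) estimator, tends to one. On a grid, this ratio stays large until $t$ is of order $N$ (section V).

**Efficiency on large networks.** No estimator approaches the centralized one uniformly in $N$, because distant measurements need time to arrive. The right benchmark is the best estimator built from all measurements that *could* have reached the agent, which we call its light cone. For fixed $N$ and $t\to\infty$, the two benchmarks agree. We ask whether short messages can attain the light-cone benchmark, with constant one, after a time that does not depend on $N$. This is delicate because every agent has its own random light cone, and because slowing information down by any constant factor already loses the constant one.

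**Closest related work on distributed estimation.** Asymptotic efficiency for fixed $N$ is known for consensus+innovations estimators [2], for adaptive versions that learn their gains [3], and for FADE [1].

The work closest to ours is that of Sayin, Kozat and Başar [4], who study the light-cone benchmark on static graphs under the name of oracle performance. They attain it on every graph with messages of size proportional to $N$, and with short messages on trees and related topologies. They also show that exchanging estimates misses it on a four-cycle.

Berthier, Bach and Gaillard [5] use averages over balls as a benchmark for gossip on a static graph with one batch of data, and obtain rates governed by the spectral dimension. Aggregation over neighborhoods is also studied in [6], [7]. We know of no earlier short-message estimator that attains the light-cone benchmark with constant one, uniformly in $N$, on graphs of bounded doubling dimension, whether the links are static or random.

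We borrow four tools: ruling sets [8], random delays against congestion [9], Newman's reduction of shared randomness [10], and martingale concentration of passage times [11]. Tessera [12] uses concentration in a related way to compare passage times across scales.

**Contributions.** We describe the geometry of a network by a packing exponent $\alpha$. For $\alpha<1$, PACE attains the light-cone benchmark up to a vanishing fraction of the elapsed time (theorem 1). For homogeneous networks, this gives an MSE ratio of $1+O(t^{-\gamma})$, uniformly in $N$, and it recovers the conclusions of both theorems of [1] (theorem 2). For $\alpha>1$, no short-message protocol satisfies theorem 1 (theorem 3).

The main new device is a nested pattern of random pauses. It lets almost linearly many packets in $t$ cross a random network at nearly the speed of flooding, while each message carries a bounded number of them.

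**Paper organization.** Section II gives the model and the benchmark. Section III derives PACE, and section IV states its properties. Section V compares it with FADE on grids, and section VI concludes. The theorems are proved in the appendices.

## II. Problem statement

The agents are the vertices of a connected undirected graph $G$, finite or infinite, and they wish to estimate $\theta\in\mathbf R^d$. We write $B(n,R)$ for the ball of radius $R$ about agent $n$ in the hop distance. Throughout, $A\ge1$ is a constant.

**The measurement model.** At step $t=1,2,\dots$, agent $n$ observes $y_n(t)=H_n\theta+v_n(t)$. Put $F_n=H_n^TH_n$.

**Assumption 1 (Gaussian noise).** The vectors $v_n(t)\sim\mathcal N(0,I)$ are independent across agents and steps, and $\|H_n\|\le A$.

**The communication model.** Each edge of $G$ provides two directed links. In step $t$, an agent measures, broadcasts one message, and forms its estimate. Messages travel over the random set $\mathcal E(t)$ of available links.

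**Assumption 2 (Random links).** The sets $\mathcal E(t)$ are i.i.d. and independent of the noise. Each link belongs to $\mathcal E(t)$ with probability at least $1/A$.

Within a step, the links may be arbitrarily dependent and need not be symmetric.

**The geometry of the network.** Let $\kappa\ge1$ be an integer and let $\alpha\ge0$.

**Assumption 3 (Packing).** For all $1\le r\le R$, a ball of radius $R$ contains at most $A(R/r)^\kappa r^\alpha$ agents whose pairwise distances are at least $r$.

Taking $r=1$ gives $|B(n,R)|\le AR^\kappa$. The case $\alpha=0$ is that of bounded doubling dimension, and it includes grids of every dimension.

Also, if $|B(n,R)|\le AR^\beta$ for all $n$ and $R\ge1$, where $\beta\geq1$, then assumption 3 holds with $\alpha=\beta-1$, $\kappa=\lceil\beta\rceil$ and a larger $A$. Indeed, around two or more $r$-separated agents, the balls of radius $\lceil r/2\rceil-1$ are disjoint, have at least $r/2$ agents each, and lie in a ball of radius $2R$. So $\alpha<1$ includes all graphs with growth exponent $\beta<2$.

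The next assumption is needed only for theorem 2.

**Assumption 4 (Homogeneity).** For all $n$ and $R\ge1$, we have $|B(n,2R)|\le A|B(n,R)|$ and $\sum_{m\in B(n,A)}F_m\succeq I/A$.

Every network allowed in [1] is finite, connected on average, and has $F=\sum_nF_n\succ0$. It therefore satisfies assumptions 1–4, for any $\kappa$ and $\alpha$, once $A$ is large enough.

**The benchmark.** *Flooding* from a set of agents, along an increasing list of steps, is the process in which, at each listed step, all informed agents inform their neighbors over the available links. The *light cone* $\mathcal C_n(t)$ is the set of pairs $(m,s)$, $1\le s\le t$, such that flooding from $m$ along $s,\dots,t$ reaches $n$. For a finite set $D$ of pairs, define

$$F_D=\sum_{(m,s)\in D}F_m,\quad Y_D=\sum_{(m,s)\in D}H_m^Ty_m(s),\quad \Gamma_D=(I+F_D)^{-1},\quad \widehat\theta_D=\Gamma_DY_D,$$

and put

$$\mathrm{OPT}_n(t)=\mathbf E\operatorname{tr}\Gamma_{\mathcal C_n(t)}.$$

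Let $\mathrm{MSE}_\theta$ be the mean-square error at $\theta$, and let $\overline{\mathrm{MSE}}$ be its average over $\theta\sim\mathcal N(0,I)$.

**Lemma 1.** *For every protocol, whatever its message size, the estimate $\widehat\theta$ of agent $n$ at time $t$ satisfies*

$$\overline{\mathrm{MSE}}(\widehat\theta)=\mathrm{OPT}_n(t)+\mathbf E\|\widehat\theta-\widehat\theta_{\mathcal C_n(t)}\|^2 .$$

*Proof.* The estimate is a function of the links, the random bits of the agents, and the measurements in $D=\mathcal C_n(t)$. Given these, $\theta$ has law $\mathcal N(\widehat\theta_D,\Gamma_D)$. ∎

**The problem addressed in this paper.** Forwarding every measurement attains $\mathrm{OPT}_n(t)$. We want to approach it with short messages, at all agents and uniformly in $N$.

## III. Deriving PACE

PACE is tuned by $\kappa$ and $\alpha<1$, through

$$q=\lceil 10\kappa/(1-\alpha)\rceil,\qquad Q=q^2+3q+1,\qquad \gamma=1/(3Q),\qquad \lambda=2\kappa+20 .$$

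We first build a protocol with a finite horizon, called a stage, and then chain stages together.

### A. PACE for a finite horizon

A stage is indexed by an integer $z$. Set

$$M=z^q,\quad \ell=M^3,\quad P=\ell M^q,\quad T=zP=z^Q,\quad r=M^q/z,\quad b=\lceil(\lambda+2\kappa+3)\log_2T\rceil .$$

We require $z\ge(d+d^2)b$. The steps $1,\dots,T$ are divided into $z$ *periods* of $P$ steps, and each period into $M^q=rz$ *slots* of $\ell$ steps. Agents are silent in period 1.

We derive the stage from full forwarding in three steps. In steps 1 and 2, an agent repeats one message throughout a slot, and acts on what it heard only when the slot ends. Ties and inconsistencies are resolved by any fixed rule.

**Step 1. Group the agents.** In period 2, each agent draws a random label of $b$ bits, and the agents run the ruling-set procedure of [8]. All start as candidates. In phase $i=1,\dots,b$, the candidates whose $i$th bit is 0 emit a signal, which is relayed for $r$ slots. Candidates whose $i$th bit is 1 withdraw if they hear it. The final candidates are the *centers*.

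A breadth-first forest is then grown from the centers for $rb$ slots. Each newly reached agent records its depth and the label of one parent, and announces its own label in the next slot.

**Step 2. Group the measurements.** In period $j\ge3$, each tree adds up the statistics $(F_D,Y_D)$ of the measurements taken by its members in period $j-2$. The $d+d^2$ entries are handled one after another, in $rb$ slots each, from the deepest level upward. A message contains the labels of the sender and its parent, and the sum over the sender's subtree. Each child is counted once.

Each agent first clips its own entries to $[-T^3,T^3]$ and rounds them to multiples of $T^{-(\lambda+\kappa+5)}$. Sums are exact, except that a sum exceeding $T^{\kappa+4}$ in absolute value is replaced by zero.

At the end of period $j$, the center releases a *report* made of $d+d^2$ *packets*. A packet contains the center's label, the index $j$, the index of an entry, and the value of that entry.

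**Step 3. Pace the packets.** If all packets were flooded, many could reach an agent together. Packets that wait for the same links tend to bunch, so we make them pause at several time scales.

Call a slot a *frame of level 0*. For $1\le i\le q$, a frame of level $i$ consists of $M$ consecutive frames of level $i-1$, so the frames of level $q$ are the periods. Put $M'=M-M/z$. A *pattern* gives each frame of level $i\geq1$ an offset $U\in\{0,\dots,M/z-1\}$, and *selects* its subframes numbered $U+1,\dots,U+M'$. A slot is *active* if it, and all frames of level below $q$ that contain it, are selected. Each period has $(M')^q=(1-1/z)^qM^q$ active slots. In a *random pattern*, all offsets are independent and uniform.

The protocol includes a fixed table of $T^{2\kappa+6}$ patterns, given by lemma 4, which does not depend on the network. For each packet, the center draws an independent uniform index into this table and appends it to the packet. The packet is then forwarded as follows.

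- The center broadcasts it throughout its first active slot after release.
- Any other agent, on first receiving it, broadcasts it for the rest of that slot and throughout its next active slot.

If more than $c_0=Q(\lambda+\kappa+3)$ packets are due at an agent in one step, only $c_0$ are sent.

**The estimate.** At time $t$, agent $n$ adds up the complete reports it holds, obtaining $(\widehat F,\widehat Y)$, and outputs

$$\widehat\theta_n(t)=(I+\widehat F)^{-1}\widehat Y .$$

It outputs zero instead if this vector is undefined or has norm above $3t$.

### B. PACE for all times

Let $z_1\ge 2$ be the least integer from which the requirement on $z$ always holds. Put $z_{j+1}=\lceil z_j^{1+1/(2Q)}\rceil$, $T_j=z_j^Q$ and $T_0=0$. The stages $z_1,z_2,\dots$ run side by side from time 1, and stage $j$ supplies the estimate for $T_{j-1}<t\le T_j$.

**Comparing PACE with FADE.** FADE broadcasts $d$ real numbers per step, and its gains use the global matrix $F/N$. PACE broadcasts finitely many bits, and each agent uses only its own $H_n$. In exchange, PACE needs random bits and memory polynomial in $t$.

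## IV. Theoretical analysis of PACE

Write $t^-=\lfloor t-t^{1-\gamma}\rfloor$. Below, $t_0$ and $C$ depend only on $(A,\kappa,\alpha,d)$, and never on $N$ or on the agent.

**Theorem 1 (PACE keeps up with the light cone).** *Let assumptions 1–3 hold with $\alpha<1$.*

*(a) At step $t$, each agent broadcasts at most $c\log t$ bits, where $c$ depends only on $\kappa$ and $\alpha$.*

*(b) For every $n$ and $t\ge t_0$, there is a random set $D$, determined by the links and the random bits, such that $\mathcal C_n(t^-)\subseteq D\subseteq\mathcal C_n(t)$ and, whenever $\|\theta\|\le t$,*

$$\Pr\big(\|\widehat\theta_n(t)-\widehat\theta_D\|>t^{-\lambda}\big)\le t^{-\lambda}.$$

*(c) For every $n$ and $t\ge t_0$,*

$$\mathrm{OPT}_n(t)\le\overline{\mathrm{MSE}}\big(\widehat\theta_n(t)\big)\le(1+1/t)\,\mathrm{OPT}_n(t^-).$$

*Proof.* See appendix A.

Thus, if any protocol achieves an average MSE of $\varepsilon$ at agent $n$ at a large time $t_*$, PACE achieves $(1+1/t_*)\varepsilon$ there from time $t_*+2t_*^{1-\gamma}$ onward. Under homogeneity, the comparison holds at equal times and for each $\theta$.

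**Theorem 2 (PACE is uniformly efficient).** *Let assumptions 1–4 hold with $\alpha<1$. For every $n$, $t\ge t_0$ and $\|\theta\|\le t$,*

$$\left|\frac{\mathrm{MSE}_\theta(\widehat\theta_n(t))}{\mathrm{OPT}_n(t)}-1\right|\le C\left(t^{-\gamma}+\frac{\|\theta\|^2}{t}\right).\tag{1}$$

*Moreover, for every $\theta$, we have $\widehat\theta_n(t)\to\theta$ almost surely and $\mathbf E\,\widehat\theta_n(t)\to\theta$. If $N$ is finite, then*

$$\lim_{t\to\infty}\frac{\mathrm{MSE}_\theta(\widehat\theta_n(t))}{\mathrm{MSE}(\widehat\theta_{\rm ML}(t))}=1,\qquad\text{where }\ \mathrm{MSE}(\widehat\theta_{\rm ML}(t))=\frac{\operatorname{tr}F^{-1}}{t}.$$

*Proof.* See appendix B.

The last three conclusions are those that [1] proves for FADE. Bound (1) is the uniform statement that FADE does not satisfy. We now show that the range of $\alpha$ in theorem 1 cannot be extended past one.

**Theorem 3 (The exponent is sharp).** *For every $\beta>2$, there are constants $A,\delta,\eta>0$ and a sequence of finite static networks, with associated times $t\to\infty$, that have the following properties. Each has $d=1$, $H_n\in\{0,1\}$, and $|B(n,R)|\le AR^\beta$ for all $n$ and $R\ge1$. On each, every protocol that broadcasts at most $t^\eta$ bits per agent and step, up to time $t$, has an agent $n$ with*

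$$\overline{\mathrm{MSE}}\big(\widehat\theta_n(t)\big)\ge(1+\delta)\,\mathrm{OPT}_n\big(\lfloor(1-\delta)t\rfloor\big).$$

*This holds even if the protocol is nonlinear, knows the network, and uses shared randomness.*

*Proof.* See appendix C.

These networks satisfy assumptions 1–3 with $\alpha=\beta-1$. So theorem 1(c) is achievable with short messages for all $\alpha<1$, and for no $\alpha>1$.

## V. Examples

We compare the estimators analytically on a static $k$-dimensional torus with $N$ agents, $d=1$ and $H_n=1$. Assumptions 1–4 hold with $\kappa=k$, $\alpha=0$ and $A$ independent of $N$. With $a_m=(\operatorname{dist}(m,n)-1)_+$,

$$\mathrm{OPT}_n(t)=\Big(1+\sum_m(t-a_m)_+\Big)^{-1}\asymp\frac1{t\min\{t^k,N\}} .$$

**Results for FADE.** In this model, the recursion of [1] is

$$\widehat\theta(t)=W\big(\widehat\theta(t-1)+t^{-1}(y(t)-\overline y(t-1))\big),$$

where $\overline y$ is the running mean and $W$ is a stochastic matrix supported on the graph and its diagonal. The fresh noise $v(t)$ alone contributes $t^{-2}\sum_mW_{nm}^2\ge t^{-2}/(2k+1)$ to the MSE at agent $n$. Whatever the weights, the ratio of FADE's MSE to $\mathrm{OPT}_n(t)$ is therefore at least of order $\min\{t^k,N\}/t$. For $k=2$ and $t=\sqrt N$, this is $\sqrt N$.

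**Results for PACE.** For fixed $\theta$, the same ratio is $1+O(t^{-\gamma})$ for every $N$. Let $\overline a$ be the mean of the $a_m$. Once $t$ exceeds the diameter, the ratio of PACE's MSE to the centralized MSE is $(1+O(t^{-\gamma}))/(1-\overline a/t)$. So the transient is set by the mean propagation delay, with the optimal leading constant.

## VI. Conclusions

Messages of $O(\log t)$ bits suffice for efficiency uniformly in the size of a dynamic network when the packing exponent is below one. Above one, they do not. The case $\alpha=1$ remains open.

The result concerns what is achievable in principle. We have not optimized the constants: for planar grids, our proof gives $\gamma=1/1383$ and a very large $t_0$. We do not claim that PACE beats FADE at practical sizes.

## Appendix A. Proof of theorem 1

In sections A–E we fix an agent $n$ and a stage. We assume that $z$ is large in terms of $(A,\kappa,\alpha,d)$.

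### A. Reduction to a ball

Up to time $T$, neither the state of agent $n$ nor its light cone is affected by agents outside $B(n,T)$. We therefore analyze the stage on the subgraph $G'$ induced by this ball. It is connected and has $V\le AT^\kappa\le T^{\kappa+1}$ agents.

Any set $X$ whose pairwise distances in $G'$ exceed $r$ satisfies

$$|X|\le A(4T/r)^\kappa r^\alpha.\tag{2}$$

To see this, move each point of $X$ toward $n$ by $\lfloor r/4\rfloor$ hops, stopping if it reaches $n$. The new points lie in $B(n,T-\lfloor r/4\rfloor)$, and their distances in $G'$ exceed $r/2$. A path of $G$ of length at most $2\lfloor r/4\rfloor$ between two of them would stay in $G'$, which is impossible. So their distances in $G$ are at least $r/4$, and assumption 3 gives (2).

### B. All slots are nearly equally fast

A *run* is an increasing list of slots of the stage. Flooding along a run uses the steps of those slots only. Call $\mathcal E(1),\dots,\mathcal E(T)$ *regular* if the following hold in $G'$.

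- **(R1)** Every link is available at least once in every slot.
- **(R2)** If flooding from a set $S$ reaches $w$ along some run of $j$ slots, it does so along every run of at least $\lceil(1+1/M)j\rceil$ slots.

**Lemma 2.** *The sequence is regular with probability at least $1-T^{-\lambda-1}$.*

*Proof.* Property (R1) fails with probability at most $V^2Te^{-\ell/A}$.

For (R2), fix $w$ and let $\mu(S)$ be the expected number of steps that flooding from $S$ needs to reach $w$. Suppose $S'\supseteq S$ consists of $S$ and some of its neighbors. The time needed to inform all of $S'$ from $S$ has mean at most

$$\sum_{j\ge0}\min\{1,Ve^{-j/A}\}\le\Lambda:=1+A(1+\ln V).$$

Monotonicity and the strong Markov property give $0\le\mu(S)-\mu(S')\le\Lambda$.

Now flood from an agent $u$ along the steps $s+1,s+2,\dots$. Let $S_j$ be the informed set after $j$ steps, and let $\tau_s$ be the number of steps needed to reach $w$. The Doob martingale of $\tau_s$ is

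$$X_j=\min\{j,\tau_s\}+\mu(S_{\min\{j,\tau_s\}}).$$

It starts at $\mu(\{u\})$, which does not depend on $s$, and its increments lie in $[1-\Lambda,1]$. Put $g=\lfloor M^2/4\rfloor$. Azuma's inequality gives

$$\Pr\big(|X_\ell-\mu(\{u\})|>g/2\big)\le2e^{-g^2/(8\ell\Lambda^2)}\le2e^{-M/(200\Lambda^2)}.$$

Since $\Lambda=O(\log z)$, this is smaller than any fixed negative power of $T$. We may thus exclude these events for all $u$, $w$ and $0\le s\le T$.

We have $X_\ell=\tau_s$ if $\tau_s\le\ell$, and $X_\ell>\ell$ otherwise. Comparing two starting times yields

$$\tau_s\le\ell-g\quad\Longrightarrow\quad\tau_{s'}\le\tau_s+g\quad\text{for all }0\le s'\le T.\tag{3}$$

Consider a path from $S$ to $w$ along a run of $j$ slots. Cut its $j\ell$ steps into pieces of at most $\ell-2g$ steps. This can be done with $\lceil j\ell/(\ell-2g)\rceil\le\lceil(1+1/M)j\rceil$ pieces. Each piece consists of at most two time intervals. By (3), applied to each interval, the progress made during one piece can be made in any single slot. This proves (R2). ∎

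### C. Packets rarely meet

In this section we ignore the cap $c_0$. Say that a packet is *due* at agent $w$ in slot $f$ if the forwarding rule makes $w$ broadcast it during $f$.

Under (R1), an agent that broadcasts throughout a slot informs all its neighbors. A packet therefore spreads exactly as flooding along its active slots.

**Lemma 3.** *Fix a regular sequence, a source, a release period, an agent $w$ and a slot $f$. Under a random pattern, the packet is due at $w$ in $f$ with probability at most $(4z/M)^q$.*

*Proof.* We may assume that $f$ comes after the release. Let $f=f_0\subset f_1\subset\dots\subset f_q$ be the frames containing $f$, and let $U_i$ be the offset of $f_i$. Since releases occur between periods, none of these frames starts before the release.

Let $\mathcal G_i$ be generated by $U_{i+1},\dots,U_q$ and the offsets of all frames that end before $f_i$ starts. Then $U_i$ is independent of $\mathcal G_i$, and $\sigma(\mathcal G_i,U_i)\subseteq\mathcal G_{i-1}$ for $i\ge2$.

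The set $S_i$ of agents holding the packet when $f_i$ starts is $\mathcal G_i$-measurable. So is the least length $\nu_i$ of a run along which flooding from $S_i$ reaches $w$. Here $\nu_i=0$ if $w\in S_i$, and $\nu_i=\infty$ if there is no such run.

Suppose the packet is due at $w$ in $f$. Then $f$ is active. Let $k_i\le(M')^i$ be the number of active slots of $f_i$ up to and including $f$. We claim that

$$\nu_i\le k_i\le\nu_i+3(M')^{i-1}.\tag{4}$$

The left inequality holds because $w$ has the packet by the end of $f$. The right one is trivial if $k_i\le2$. Otherwise, $w$ first received the packet in $f$ or in the preceding active slot. So $w$ was not reached from $S_i$ in the first $k_i-2$ active slots of $f_i$, and (R2) gives $k_i-2<(1+1/M)\nu_i$. Since $\nu_i/M\le k_i/M\le(M')^{i-1}$, (4) follows.

Each selected subframe of $f_i$ has $(M')^{i-1}$ active slots. The rank of $f_{i-1}$ among these subframes is therefore $\lceil k_i/(M')^{i-1}\rceil$. This rank also equals the fixed position of $f_{i-1}$ within $f_i$, minus $U_i$. By (4), $U_i$ lies in a $\mathcal G_i$-measurable set of at most four values.

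Given $\mathcal G_i$, this has probability at most $4z/M$. Conditioning successively on $\mathcal G_1,\dots,\mathcal G_q$ proves the lemma. ∎

**Lemma 4.** *There is a table of $T^{2\kappa+6}$ patterns with the following property. For every link sequence of length $T$ on at most $T^{\kappa+1}$ agents, and every source, release period, agent and slot, the fraction of entries for which the packet is due exceeds the probability under a random pattern by at most $1/T$.*

*Proof.* We use the sampling argument of [10]. Draw the entries as independent random patterns. After padding with isolated agents, there are at most $2^{T^{2\kappa+3}}T^{2\kappa+4}$ cases. By Hoeffding's inequality, each fails with probability at most $\exp(-2T^{2\kappa+4})$. The total is less than one. ∎

### D. The good event

Suppose the sequence is regular and the labels in $G'$ are distinct. The labels fail to be distinct with probability at most $V^22^{-b}\le T^{-\lambda-1}$.

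By (R1), each slot of steps 1 and 2 acts as one reliable round on $G'$. Two centers are more than $r$ apart: otherwise, one of them would have withdrawn at a bit where their labels differ. An agent that withdraws in a phase is within distance $r$ of a candidate that survives that phase. Hence every agent is within distance $rb$ of a center. The trees thus partition $G'$, and different reports cover disjoint sets of measurements.

Since $T/r=z^{3q+2}$, (2) bounds the total number $K$ of packets by

$$K\le A(4T/r)^\kappa r^\alpha\, z(d+d^2)\le z^{\alpha q^2+\kappa(3q+2)+2}.$$

Given the links and the labels, the packets have independent patterns. By lemmas 3 and 4, each is due at a given agent in a given slot with probability at most

$$\pi=(4z/M)^q+1/T\le z^{q+1-q^2}.$$

Now $(1-\alpha)q^2\ge10\kappa q$ and $\kappa(3q+2)+q+3\le9\kappa q$, so $K\pi\le1/z$. The probability that more than $c_0$ packets are due at some agent in some slot is at most

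$$VT(K\pi)^{c_0+1}\le T^{\kappa+2}z^{-c_0}=T^{-\lambda-1}.$$

Let $\Omega$ be the event that the sequence is regular, the labels are distinct, and no such overload occurs. It does not depend on the measurements, and

$$\Pr(\Omega)\ge1-3T^{-\lambda-1}.\tag{5}$$

On $\Omega$ the cap never binds, so every packet spreads as flooding along its active slots.

### E. Reports arrive almost on time

**Lemma 5.** *On $\Omega$, if $(m,s)\in\mathcal C_n(t')$ and $t'+(3q+5)P\le t\le T$, then at time $t$ agent $n$ holds the report that covers $y_m(s)$.*

*Proof.* The report is released by time $s+3P$. By (R1), each of its packets reaches $m$ within $rb$ active slots.

The steps $s,\dots,t'$ lie in a run of at most $(t'-s)/\ell+2$ slots, along which flooding from $m$ reaches $n$. By (R2), the packet reaches $n$ within a total of

$$rb+5+(1+1/M)(t'-s)/\ell$$

active slots, provided the stage has that many left.

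A period has $(1-1/z)^qM^q\ge rb+5$ active slots, and $(1+1/M)(1-1/z)^{-q}\le1+3q/z$. So at most $2+(1+3q/z)(t'-s)/P$ whole periods are needed. They end by time

$$s+5P+(1+3q/z)(t'-s)\le t'+5P+3qT/z=t'+(3q+5)P\le t .$$

In particular, they lie within the stage. ∎

### F. Proof of parts (a), (b) and (c)

**Proof of (a).** Stage $z$ transmits at time $t$ only if $z^{Q-1}<t\le z^Q$. This confines $\log z$ to an interval whose endpoints have ratio $Q/(Q-1)\le(1+1/(2Q))^3$. So at most three stages transmit at once, and each has $T\le t^2$. Each sends at most $c_0+1$ items of $O(\log T)$ bits. The constant does not depend on $d$, because $d+d^2\le z$.

**Proof of (b).** Let $T_{j-1}<t\le T_j$, and consider stage $j$. We have $T_j\le2^Qz_{j-1}^{Q+1/2}\le2^Qt\,z_j^{1/2}$ and $z_j\ge t^{1/Q}$. Hence, for $t\ge t_0$,

$$(3q+5)P\le Ctz_j^{-1/2}\le Ct^{1-1/(2Q)}\le t^{1-\gamma}.$$

On $\Omega$, let $D$ be the set covered by the complete reports that $n$ holds at time $t$. Off $\Omega$, let $D=\mathcal C_n(t^-)$. Lemma 5 and causality give $\mathcal C_n(t^-)\subseteq D\subseteq\mathcal C_n(t)$. The set $D$ is independent of the noise, so

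$$\widehat\theta_D=\theta-\Gamma_D\theta+\xi,\qquad \xi\mid D\sim\mathcal N(0,\Gamma_D-\Gamma_D^2),\qquad 0\prec\Gamma_D\preceq I.\tag{6}$$

Let $\|\theta\|\le t$. By (5) and gaussian tail bounds, the following hold together with probability at least $1-t^{-\lambda}$:

- the event $\Omega$ occurs;
- $\|\xi\|\le t$;
- $\|H_m^Tv_m(s)\|\le T$ for all $m\in B(n,T)$ and $s\le T$.

In that case $\|\widehat\theta_D\|\le2t$, and no entry is clipped or overflows. Each entry of $(\widehat F,\widehat Y)$ carries at most $Vz$ rounding errors. So $\|\widehat F-F_D\|$ and $\|\widehat Y-Y_D\|$ are at most $T^{-\lambda-2}$, and $\|(I+\widehat F)^{-1}\|\le2$. Therefore

$$(I+\widehat F)^{-1}\widehat Y-\widehat\theta_D=(I+\widehat F)^{-1}\big[(\widehat Y-Y_D)-(\widehat F-F_D)\widehat\theta_D\big]$$

has norm at most $2T^{-\lambda-2}(1+2t)\le t^{-\lambda}$. The output is then not reset to zero, and (b) follows.

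**Proof of (c).** The lower bound is lemma 1. For the upper bound, note that $|\mathcal C_n(t)|\le At^{\kappa+1}$, so

$$\mathrm{OPT}_n(t)\ge(1+A^3t^{\kappa+1})^{-1}\ge t^{-\kappa-2}.\tag{7}$$

Let $\|\theta\|\le t$. We always have $\|\widehat\theta_n(t)\|\le3t$, and (6) gives $\mathbf E\|\widehat\theta_D\|^4\le Ct^4$. Part (b), the Cauchy–Schwarz inequality and (7) yield

$$\mathbf E\|\widehat\theta_n(t)-\widehat\theta_D\|^2\le t^{-2\lambda}+Ct^{2-\lambda/2}\le t^{-4}\,\mathrm{OPT}_n(t).\tag{8}$$

By (6),

$$\mathrm{MSE}_\theta(\widehat\theta_D)=\mathbf E\big[\operatorname{tr}\Gamma_D+\theta^T\Gamma_D^2\theta-\operatorname{tr}\Gamma_D^2\big].\tag{9}$$

The average of (9) over $\theta\sim\mathcal N(0,I)$ is $\mathbf E\operatorname{tr}\Gamma_D$. Since $D$ lies between the two cones,

$$\mathrm{OPT}_n(t)\le\mathbf E\operatorname{tr}\Gamma_D\le\mathrm{OPT}_n(t^-).\tag{10}$$

By (8), (10) and Minkowski's inequality, the region $\|\theta\|\le t$ contributes at most $(1+t^{-2})^2\,\mathrm{OPT}_n(t^-)$ to the average MSE of PACE. On $\|\theta\|>t$, the squared error is at most $16\|\theta\|^2$, so that region contributes less than any fixed negative power of $t$. With (7), this proves (c). ∎

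## Appendix B. Proof of theorem 2

### A. The benchmark varies slowly

Extend the i.i.d. link sequence to all integer times. Let $a_m$ be the least $a\ge0$ such that flooding from $m$ along the steps $-a,\dots,0$ reaches $n$. By stationarity, for each integer $x\geq1$, the matrix $I+F_{\mathcal C_n(x)}$ has the same law as

$$\Phi(x)=I+\sum_m(x-a_m)_+F_m .$$

Put $R=t/(8A)$, and let $\Xi_t$ be the event that $a_m\le t/2$ for all $m\in B(n,R)$. A fixed path of at most $R$ links fails to be crossed in $\lfloor t/2\rfloor$ steps with probability at most $\Pr(\mathrm{Bin}(\lfloor t/2\rfloor,1/A)<R)$. Chernoff's bound and a union bound give $\Pr(\Xi_t)\ge1-e^{-t/C}$ for $t\geq t_0$.

Sum the matrix inequality of assumption 4 over all balls $B(u,A)$ with $u\in B(n,R-A)$. Each agent is counted at most $A^{\kappa+1}$ times. Using volume doubling as well, we get $\sum_{m\in B(n,R)}F_m\succeq|B(n,t)|\,I/C$. On $\Xi_t$, since $t^-\ge3t/4$,

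$$\Phi(t^-)\succeq t\,|B(n,t)|\,I/C.\tag{11}$$

Only agents in $B(n,t)$ contribute to $\Phi(t)$. Therefore, on $\Xi_t$,

$$\Phi(t)-\Phi(t^-)\preceq(t^{1-\gamma}+1)A^2|B(n,t)|\,I\preceq Ct^{-\gamma}\,\Phi(t^-).$$

Take inverses, traces and expectations. The complement of $\Xi_t$ contributes at most $de^{-t/C}$, which is negligible by (7). We obtain

$$\mathrm{OPT}_n(t^-)\le(1+Ct^{-\gamma})\,\mathrm{OPT}_n(t).\tag{12}$$

### B. Proof of (1)

Since $D\supseteq\mathcal C_n(t^-)$, (11) shows that

$$\Pr(\|\Gamma_D\|>C/t)\le e^{-t/C}.\tag{13}$$

The last two terms inside the expectation in (9) have total absolute value at most $(1+\|\theta\|^2)\|\Gamma_D\|\operatorname{tr}\Gamma_D$. Hence (7), (10), (12) and (13) give (1) with $\widehat\theta_D$ in place of $\widehat\theta_n(t)$.

By (8), the root mean-square errors of these two estimates differ by at most $t^{-2}\,\mathrm{OPT}_n(t)^{1/2}$. This proves (1).

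### C. Proof of the limits

Fix $\theta$. By (6), (13) and theorem 1(b), the probabilities $\Pr(\|\widehat\theta_n(t)-\theta\|>t^{-1/4})$ are summable. The Borel–Cantelli lemma gives almost sure convergence.

By (11), $\mathrm{OPT}_n(t)\le C/t$. So (1) shows that the MSE tends to zero, and hence so does the bias.

If $N$ is finite, then $\Phi(t)/t\to F\succ0$ almost surely. The quantity $t\operatorname{tr}\Phi(t)^{-1}$ is at most $C$ on $\Xi_t$, and at most $dt$ otherwise. Hence $t\,\mathrm{OPT}_n(t)\to\operatorname{tr}F^{-1}$, and (1) gives the last claim. ∎

## Appendix C. Proof of theorem 3

Put $\alpha=\beta-1>1$, and fix an integer $k\ge3$ with $\alpha(k-2)>k+1$. In this appendix, $m$ is a large power of two, $[m]=\{1,\dots,m\}$, and

$$L=m^{k-2},\qquad t=3L-1,\qquad \eta=1/(2k),\qquad \delta=4^{-k}/12 .$$

### A. The network

**The skeleton.** Let $\chi_0\equiv1,\chi_1,\dots,\chi_{m-1}$ be the rows of a Hadamard matrix of order $m$. The skeleton has three kinds of vertices:

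- *hubs* $(i,j)\in[k]\times[m]$;
- *sources* $x\in[m]^k$, each joined to the hubs $(i,x_i)$;
- *receivers* $w\in[m-1]^k$, each joined to the hubs $(i,j)$ with $\chi_{w_i}(j)=-1$.

It is connected and has at most $km^{k+1}$ edges. Write $x\sim w$ if $x$ and $w$ share a hub. Then

$$\mathbf 1\{x\sim w\}=1-2^{-k}\prod_{i=1}^k\big(1+\chi_{w_i}(x_i)\big),\tag{14}$$

so each receiver shares a hub with $(1-2^{-k})m^k$ sources.

**Stretching the skeleton.** Take a complete binary tree with $2m^k$ leaves, and replace each edge of level $j\ge1$ by a path of length $\lceil2^{j/\alpha}\rceil$. Its height is $h=O(m^{k/\alpha})$, so $h\le L/8$ for large $m$. Make each vertex of the skeleton the root of its own copy of this tree.

Replace each edge of the skeleton by a *connector*: a path of length $L-2h$ between a leaf of each of the two trees. Use each leaf at most once. At a hub, use the left half of the tree for sources and the right half for receivers. Delete the branches that lead to no connector.

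Set $H_n=1$ at the sources and $H_n=0$ at all other agents. All links are always available.

**Growth.** A ball of radius $1\le R\le L/8$ meets at most one tree. If it meets none, it is a path. Otherwise, it lies within distance $2R$ below its highest point, where connectors are regarded as hanging from the leaves of that tree.

A downward path through $j+1\geq2$ branch points has length at least $2^{j/\alpha}$. So the ball is covered by at most $2(2R)^\alpha$ downward paths of length at most $2R$, and it has $O(R^\beta)$ agents.

For $R>L/8$, the whole network has at most $(L+1)km^{k+1}\le2kL^\beta=O(R^\beta)$ agents.

**Light cones.** If $x\sim w$, their distance is exactly $2L$. Otherwise, a path between them uses at least four connectors, and has length at least $4(L-2h)\ge3L$. At time $t$, the informative measurements in the cone of $w$ are thus $y_x(1),\dots,y_x(L)$ for $x\sim w$. With $J=L(1-2^{-k})m^k$,

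$$\mathrm{OPT}_w(t)=\frac1{1+J},\qquad \theta_w^*:=\widehat\theta_{\mathcal C_w(t)}=\frac1{1+J}\sum_{x\sim w}\big(L\theta+\sqrt L\,\xi_x\big),$$

where $\xi_x=L^{-1/2}\sum_{s\le L}v_x(s)$ are independent standard gaussians.

### B. The hubs cannot serve all receivers

For $w\in\{0,\dots,m-1\}^k$, put

$$Z_w=m^{-k/2}\sum_x\xi_x\prod_i\chi_{w_i}(x_i).$$

By orthogonality, these are independent standard gaussians. Expanding (14) gives, for each receiver $w$,

$$\theta^*_w=\psi_w-\sigma Z_w,\qquad \sigma=\frac{2^{-k}\sqrt{Lm^k}}{1+J}.$$

Here $\psi_w$ depends only on $\theta$ and on those $Z_{w'}$ whose index has a zero coordinate.

Condition on $\theta$, on those $Z_{w'}$, on all random bits, and on the measurements of the agents with $H_n=0$. The $(m-1)^k$ variables $Z_w$ indexed by receivers remain independent standard gaussians.

The $km$ hubs separate the sources from the receivers. Under the conditioning, all estimates $\widehat\theta_w(t)$ are therefore functions of what the hubs broadcast up to time $t$. This transcript takes at most $2^{\mathcal B}$ values, where

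$$\mathcal B=kmt(t^\eta+1)=O(m^{k-1/2}).$$

The gaussian rate-distortion bound [13, ch. 10] states that a reconstruction of $n'$ independent standard gaussians that takes at most $2^{\mathcal B}$ values has mean-square error at least $2^{-2\mathcal B/n'}$ per coordinate, on average. Apply it to $(\psi_w-\widehat\theta_w(t))/\sigma$ with $n'=(m-1)^k$. For large $m$, the bound is at least $1/2$.

After removing the conditioning, we find a receiver $w$ with

$$\mathbf E\big(\widehat\theta_w(t)-\theta_w^*\big)^2\ge\frac{\sigma^2}2\ge\frac{4^{-k}}{2(1+J)}=6\delta\,\mathrm{OPT}_w(t),$$

where we used $Lm^k\ge1+J$. By lemma 1, its average MSE is at least $(1+6\delta)\,\mathrm{OPT}_w(t)$.

At time $\lfloor(1-\delta)t\rfloor$, and for large $m$, the cone of $w$ contains at least $(1-4\delta)L$ measurements from each $x\sim w$. Hence

$$\mathrm{OPT}_w(t)\ge(1-4\delta)\,\mathrm{OPT}_w(\lfloor(1-\delta)t\rfloor).$$

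Since $(1+6\delta)(1-4\delta)\ge1+\delta$, the theorem follows. ∎
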